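\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\ob}{\hat{\boldsymbol{\beta}}}
\newcommand{\ve}{\boldsymbol{\varepsilon}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the oracle property of OEM}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

{\small\noindent{\bf Abstract}\quad
The orthogonalizing EM (OEM) algorithm of Xiong, Dai and Qian computes SCAD and MCP estimators by repeated thresholding. Their main theorem states that an OEM sequence with a consistent initial point has the oracle property. We give a short proof, made of one deterministic induction and one Gaussian tail bound. On a single event, the difference between the $k$th iterate and the oracle least squares estimator is the $k$th power of a nonrandom matrix applied to the initial difference. No tail condition on the initial point and no upper bound on $k$ are needed. The same identity shows that the original claim of asymptotic normality fails when a slowly converging initial point is iterated too few times. We prove the selection claim in full, and the normality claim under a condition on $k$ that is necessary and sufficient.}

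\vspace{2mm}

\noindent KEY WORDS: Asymptotic normality; Iterative thresholding; MCP; Oracle estimator; Orthogonalizing EM; SCAD.

\section{INTRODUCTION}\label{sec:intro}

Let the response vector follow the linear model
\begin{equation}\label{lm}
\vc{y}=\m{X}\vb+\ve,
\end{equation}
with a nonrandom $n\times p$ matrix $\m{X}$, where $p$ may depend on $n$. The first $p_1\geqslant1$ entries of $\vb$ are nonzero and the others are zero. Split every vector $\vc{w}\in\mathbb{R}^p$ accordingly into blocks $\vc{w}_1$ and $\vc{w}_2$, and split $\m{X}$ into $(\m{X}_1\ \m{X}_2)$. The \emph{oracle estimator} $\ob$ has blocks
\[
\ob_1=(\m{X}_1'\m{X}_1)^{-1}\m{X}_1'\vc{y},\qquad \ob_2=\vc{0}.
\]
An estimator has the \emph{oracle property} if its second block vanishes with probability tending to one and its first block has the same limit law as $\ob_1$.

Fan and Li (2001) showed that least squares with the SCAD penalty has a local minimizer with this property, and Kim, Choi, and Oh (2008) showed that in high dimensions $\ob$ itself is a local minimizer with probability tending to one. These results do not say whether a given algorithm finds that minimizer. Xiong, Dai, and Qian (2011), hereafter XDQ, took up this question for their OEM algorithm. Their Theorem 9 states that the $k$th OEM iterate has the oracle property for the SCAD, and they remark that the same holds for the MCP of Zhang (2010). Their proof, the only one we know, attaches two events to each iteration, controls the iterates on these events through three lemmas, and bounds the failure probabilities by a coupled recursion. The bounds grow with $k$, so the theorem restricts $k$ from above and asks for an exponential tail bound on the initial point.

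We measure the iterates from $\ob$ rather than from $\vb$. The noise then drops out of the recursion, and the distance to $\ob$ cannot increase. Hence the thresholds have to be checked only once, at the initial point. The whole argument is Lemma \ref{lem} and the proof of Theorem \ref{th:main}, and it uses no result of XDQ.

The original statement needs one correction. Its selection claim is true, and we prove it for all $k$ simultaneously. Its normality claim is false for some initial points that converge more slowly than $n^{-1/2}$; see Example \ref{ex}. We determine exactly which $k$ give normality for every permitted initial point. In particular, the condition of XDQ on $k$ is sufficient at the rate $n^{-1/2}$, which their proof uses implicitly.

Several ideas used here come from earlier work. That OEM is linear once the right model is selected appears in Lemmas 3--5 of XDQ. The iteration is also the thresholding procedure of She (2009), who bounded the probability that it has a fixed point with the correct signs. The closest precedent for our argument is Fan, Xue, and Zou (2014), who analyzed the local linear approximation algorithm of Zou and Li (2008) deterministically, on an event defined by the initial point, $\ob$, and the gradient at $\ob$. We borrow this form of event. Their algorithm reaches $\ob$ in one step, whereas OEM in general reaches it only in the limit. Ma (2013) identified thresholding iterates with an oracle sequence in sparse principal component analysis. Support identification followed by linear convergence is familiar for convex penalties (Bredies and Lorenz 2008; Liang, Fadili, and Peyr\'e 2014). Wang, Liu, and Zhang (2014) obtained oracle results for a different, path-following proximal gradient method.

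Section \ref{sec:lin} solves the OEM iteration near $\ob$. Section \ref{sec:op} deduces the oracle property. Section \ref{sec:k} compares our condition on $k$ with that of XDQ and states its necessity, which is proved in the Appendix. Section \ref{sec:diss} closes with some comments.

\section{SOLVING THE OEM ITERATION}\label{sec:lin}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Suppose that $\m{G}=\m{X}'\m{X}/n=(g_{ij})$ has unit diagonal, so that $|g_{ij}|\leqslant1$, and that $\m{X}_1$ has full column rank. Choose $d=d_n\geqslant\|\m{G}\|$, which forces $d\geqslant1$. For a tuning parameter $\lambda_n>0$, put $\tau=\lambda_n/n$. In the scaling of the Appendix of XDQ, the OEM iteration is
\begin{equation}\label{oem}
\vc{u}^{(k)}=\m{X}'\vc{y}/n+(d\m{I}_p-\m{G})\vb^{(k)},\qquad
\beta_j^{(k+1)}=s(u_j^{(k)}),\quad j=1,\ldots,p.
\end{equation}
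Here $s$ is the thresholding rule of the SCAD with a fixed $a>2$, or of the MCP with a fixed $a>1$. We use only two features, shared by both rules:
\begin{equation}\label{s}
s(u)=0\ \text{ if }|u|\leqslant\tau,\qquad s(u)=u/d\ \text{ if }|u|>ad\tau.
\end{equation}

Let $\m{M}=\m{I}_p-\m{G}/d=(m_{ij})$, and let $\m{L}$ be $\m{M}$ with its last $p-p_1$ rows replaced by zeros. The eigenvalues of $\m{M}$ lie in $[0,1]$, so $\|\m{L}\|\leqslant\|\m{M}\|\leqslant1$. Put
\[
\vc{e}=\vb^{(0)}-\ob,\qquad \vc{z}=\m{X}'(\vc{y}-\m{X}\ob)/n.
\]
The normal equations give $\vc{z}_1=\vc{0}$.

\begin{lemma}\label{lem}
Suppose that
\begin{equation}\label{event}
\min_{j\leqslant p_1}|\hat\beta_j|>a\tau+\|\vc{e}\|
\quad\text{and}\quad
\max_j|z_j|+\sqrt{p_1}\,\|\vc{e}\|+d\|\vc{e}_2\|<\tau.
\end{equation}
Then
\begin{equation}\label{id}
\vb^{(k)}=\ob+\m{L}^k\vc{e}\quad\text{for all }k\geqslant0.
\end{equation}
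\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Assume \eqref{id} for some $k$, and write $\vc{w}=\m{L}^k\vc{e}$. Then $\|\vc{w}\|\leqslant\|\vc{e}\|$. Also $\|\vc{w}_2\|\leqslant\|\vc{e}_2\|$, since $\vc{w}_2=\vc{0}$ unless $k=0$. By \eqref{oem},
\[
\vc{u}^{(k)}=d\ob+\vc{z}+d\m{M}\vc{w}.
\]
For $j\leqslant p_1$, the number $u_j^{(k)}/d=\hat\beta_j+(\m{M}\vc{w})_j$ has absolute value at least $|\hat\beta_j|-\|\vc{e}\|>a\tau$. By \eqref{s}, it equals $\beta_j^{(k+1)}$. For $j>p_1$, since the rows of $\m{M}$ have norm at most one,
\[
|u_j^{(k)}|=\Big|z_j-\sum_{i\leqslant p_1}g_{ji}w_i+d\sum_{i>p_1}m_{ji}w_i\Big|
\leqslant|z_j|+\sqrt{p_1}\,\|\vc{w}_1\|+d\|\vc{w}_2\|<\tau,
\]
and \eqref{s} gives $\beta_j^{(k+1)}=0$. Thus $\vb^{(k+1)}=\ob+\m{L}\vc{w}$.
\end{proof}

\section{THE ORACLE PROPERTY}\label{sec:op}

Now let $n\to\infty$, with $p_1$, $\vb_1$ and $\sigma>0$ fixed. As in XDQ, take $\kappa\in(0,2]$ and a sequence $c_n\to\infty$ with $c_n=O(\sqrt{n}\,d_n)$. Define
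\[
t_n=c_n\lambda_n/(nd_n)=c_n\tau/d.
\]

\begin{assumption}\label{as:err}
$\ve\sim N(\vc{0},\sigma^2\m{I}_n)$.
\end{assumption}

\begin{assumption}\label{as:G}
$\m{G}$ has unit diagonal and $d_n\geqslant\|\m{G}\|$.
\end{assumption}

\begin{assumption}\label{as:Sigma}
$\m{G}_1=\m{X}_1'\m{X}_1/n$ tends to a positive definite matrix $\m{\Sigma}_1$.
\end{assumption}

\begin{assumption}\label{as:lam}
$\lambda_n/n\to0$, and $p\exp(-vt_n^\kappa)\to0$ for every $v>0$.
\end{assumption}

These are Assumptions 4--7 of XDQ. The last limit is misprinted there as $\infty$; their Assumption 8, recalled in \eqref{oldk} below, forces it to be $0$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:err}--\ref{as:lam} hold, and let $\|\vb^{(0)}-\vb\|=O_p(1/c_n)$. Then \eqref{event}, and hence \eqref{id}, holds with probability tending to one. Moreover,\\
(i) $\Prob(\vb_2^{(k)}=\vc{0}\text{ for all }k\geqslant1)\to1$;\\
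(ii) $\sqrt{n}(\vb_1^{(k)}-\vb_1)\to N(\vc{0},\sigma^2\m{\Sigma}_1^{-1})$ in distribution, for any $k=k_n\geqslant1$ with
\begin{equation}\label{newk}
(1+\sqrt{n}/c_n)\,\|\m{L}^k\|\to0.
\end{equation}
\end{theorem}

\begin{proof}
Assumption \ref{as:lam} implies $t_n\to\infty$. Choose $C$ with $c_n\leqslant C\sqrt{n}\,d$. Then
\[
1/c_n\leqslant d/c_n=\tau/t_n,\qquad 1/\sqrt{n}\leqslant C\tau/t_n.
\]
Since $\sqrt{n}(\ob_1-\vb_1)\sim N(\vc{0},\sigma^2\m{G}_1^{-1})$ and $\vc{e}_2=\vb_2^{(0)}-\vb_2$, it follows that
\[
\|\vc{e}\|=O_p(1/c_n+1/\sqrt{n})=o_p(\tau),\qquad d\|\vc{e}_2\|=O_p(d/c_n)=o_p(\tau).
\]
The residual $\vc{y}-\m{X}\ob$ is an orthogonal projection of $\ve$, so each $z_j$ is centered normal with variance at most $\sigma^2/n$. Once $t_n\geqslant1$,
\[
\Prob\Big(\max_j|z_j|>\frac{\tau}{2}\Big)\leqslant2p\exp\Big(-\frac{n\tau^2}{8\sigma^2}\Big)
\leqslant2p\exp\Big(-\frac{t_n^\kappa}{8C^2\sigma^2}\Big)\to0.
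\]
As $\tau\to0$ and $\ob_1\to\vb_1$ in probability, both inequalities in \eqref{event} hold with probability tending to one. On that event, \eqref{id} gives $\vb_2^{(k)}=\vc{0}$ for all $k\geqslant1$, which proves (i). It also gives
\[
\sqrt{n}\,\|\vb^{(k)}-\ob\|\leqslant\|\m{L}^k\|\,\sqrt{n}\,\|\vc{e}\|=\|\m{L}^k\|\,O_p(1+\sqrt{n}/c_n).
\]
Under \eqref{newk} the right side is $o_p(1)$, and (ii) follows from Slutsky's theorem.
\end{proof}

Theorem 8 of XDQ, on fixed points, is a special case of the next statement.

\begin{corollary}
Under Assumptions \ref{as:err}--\ref{as:lam}, let $\vb^{\mathrm f}$ be a fixed point of \eqref{oem} with $\|\vb^{\mathrm f}-\vb\|=O_p(1/c_n)$. Then $\Prob(\vb^{\mathrm f}=\ob)\to1$.
\end{corollary}

\begin{proof}
Take $\vb^{(0)}=\vb^{\mathrm f}$. Then \eqref{id} with $k=1$ reads $\vc{e}=\m{L}\vc{e}$. This gives $\vc{e}_2=\vc{0}$, and then $\m{G}_1\vc{e}_1=\vc{0}$.
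\end{proof}

\begin{remark}
Under \eqref{event}, $|\beta_j^{(k)}|\geqslant|\hat\beta_j|-\|\vc{e}\|>0$ for $j\leqslant p_1$. Thus every iterate with $k\geqslant1$ selects exactly the true model.
\end{remark}

\section{THE NUMBER OF ITERATIONS}\label{sec:k}

Let $\mu_n\in(0,1]$ be the smallest eigenvalue of $\m{G}_1$, and let $\eta_n=1-\mu_n/d_n$ be the norm of $\m{M}_1=\m{I}_{p_1}-\m{G}_1/d_n$. Theorem 9 of XDQ asserts that $\Prob(\vb_2^{(k)}=\vc{0})\to1$ and that the limit in Theorem \ref{th:main}(ii) holds, under the hypotheses of Theorem \ref{th:main} with two changes. First, the initial point must also satisfy
\begin{equation}\label{tail}
\Prob(c_n\|\vb^{(0)}-\vb\|\geqslant h_n)=O(\exp(-\delta h_n^\kappa))
\end{equation}
for some $\delta>0$ and all $h_n\to\infty$. Second, in place of \eqref{newk}, their Assumption 8 requires
\begin{equation}\label{oldk}
d_n\eta_n^k\to0,\qquad k^3\exp(-vc_n^\kappa)\to0,\qquad pk^3\exp(-vt_n^\kappa)\to0
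\end{equation}
for every $v>0$. Their selection claim is therefore contained in Theorem \ref{th:main}(i). For normality, it remains to relate \eqref{oldk} to \eqref{newk}.

\begin{proposition}\label{prop}
For $k\geqslant1$, $\|\m{L}^k\|\leqslant\eta_n^{k-1/2}$. Consequently, \eqref{newk} holds in each of the following cases:\\
(a) $d_n\eta_n^k\to0$ and $\sqrt{n}=O(c_nd_n)$;\\
(b) $k\geqslant1/2+d_n\log n/(2\mu_n)$ for all large $n$.
\end{proposition}

\begin{proof}
The only nonzero block of $\m{L}\m{L}'$ is the leading $p_1\times p_1$ block of $\m{M}^2$. Since $\m{M}-\m{M}^2$ is positive semidefinite, $\|\m{L}\|^2\leqslant\|\m{M}_1\|=\eta_n$. After one application of $\m{L}$ the second block of a vector is zero, and each further application multiplies the first block by $\m{M}_1$. This gives the bound.

In case (a), $1+\sqrt{n}/c_n=O(d_n)$. From $d_n=\mu_n+d_n\eta_n\leqslant1+d_n\eta_n$ we get $d_n\eta_n^{k-1/2}\leqslant\eta_n^{k/2}+d_n\eta_n^k\to0$. In case (b), $\eta_n^{k-1/2}\leqslant\exp\{-(k-1/2)\mu_n/d_n\}\leqslant n^{-1/2}$, and $c_n\to\infty$.
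\end{proof}

Case (a) shows that the first limit in \eqref{oldk} alone is enough for an initial point with rate $n^{-1/2}$, or even $d_n n^{-1/2}$. Case (b) applies at every rate. It covers the choice $k=\exp(n^{q_3})$, $q_3>0$, with $d_n=O(\sqrt{n})$, by which XDQ illustrate their theorem. Without some such restriction, \eqref{oldk} does not give normality.

\begin{example}\label{ex}
Let $p=2$, $\vb=(1,0)'$, $\sigma=1$, $\m{G}=\m{I}_2$ and $d_n=2$. Take
\[
c_n=n^{1/4},\quad\kappa=1,\quad\lambda_n=n^{7/8},\quad k=\lceil(\log_2n)/8\rceil,
\]
and $\vb^{(0)}=\m{X}'\vc{y}/n+(n^{-1/4},0)'$. Then $t_n=n^{1/8}/2$ and $\eta_n=1/2$, so Assumptions \ref{as:err}--\ref{as:lam} and \eqref{oldk} hold. So does \eqref{tail}, because $c_n\|\vb^{(0)}-\vb\|\leqslant1+\|\m{X}'\ve/\sqrt{n}\|$ and $\m{X}'\ve/\sqrt{n}\sim N(\vc{0},\m{I}_2)$. Here $\m{L}=\mathrm{diag}(1/2,0)$ and $e_1=n^{-1/4}$. By \eqref{id}, with probability tending to one,
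\[
\sqrt{n}(\beta_1^{(k)}-\hat\beta_1)=2^{-k}n^{1/4}\geqslant n^{1/8}/2.
\]
Hence $\sqrt{n}(\beta_1^{(k)}-\beta_1)\to\infty$ in probability, although all hypotheses of Theorem 9 of XDQ are met.
\end{example}

The discrepancy arises in the last display of the proof of Lemma 5 of XDQ. There $\|\vb_1^{(0)}-\vb_1\|$ is bounded by $O_p(n^{-1/2})$, while only $O_p(1/c_n)$ has been assumed. The next theorem shows that \eqref{newk} is the weakest possible repair, for every design.

\begin{theorem}\label{th:nec}
Let Assumptions \ref{as:err}--\ref{as:lam} hold, and let $k=k_n\geqslant1$. The limit in Theorem \ref{th:main}(ii) holds for all initial points satisfying $\|\vb^{(0)}-\vb\|=O_p(1/c_n)$ and \eqref{tail} if and only if \eqref{newk} holds.
\end{theorem}

The proof is in the Appendix. Theorem \ref{th:main} thus contains the normality claim of XDQ for every choice of $\m{X}$, $d_n$, $\lambda_n$, $c_n$ and $k_n$ for which that claim is true.

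\section{DISCUSSION}\label{sec:diss}

The oracle property of OEM comes from the identity \eqref{id}, which holds on an event that does not involve $k$. This is why \eqref{tail} and the last two limits in \eqref{oldk} can be dropped, and why the SCAD and the MCP need no separate treatment. On the same event, Proposition \ref{prop} gives
\[
\|\vb^{(k)}-\ob\|\leqslant\eta_n^{k-1/2}\|\vb^{(0)}-\ob\|\quad\text{for all }k\geqslant1.
\]
An OEM sequence run to convergence therefore returns the oracle estimator exactly, with probability tending to one.

Lemma \ref{lem} is a finite-sample statement with no probabilistic assumption. Normal errors enter only through the law of $\ob_1$ and the tail bound for $z_j$. For other error distributions, or for a growing $p_1$, the identity \eqref{id} remains available whenever \eqref{event} can be verified.

\vspace{4mm}
\begin{center}{\large APPENDIX: PROOF OF THEOREM \ref{th:nec}}\end{center}

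Sufficiency is Theorem \ref{th:main}(ii). For necessity, choose a nonrandom unit vector $\vc{v}$ with $\|\m{L}^k\vc{v}\|=\|\m{L}^k\|$, and take $\vb^{(0)}=\vb+\vc{v}/c_n$. This point is at distance $1/c_n$ from $\vb$, so it satisfies both requirements. By Theorem \ref{th:main}, with probability tending to one,
\[
\sqrt{n}(\vb_1^{(k)}-\vb_1)=(\m{I}_{p_1}-\m{M}_1^k)\sqrt{n}(\ob_1-\vb_1)+(\sqrt{n}/c_n)(\m{L}^k\vc{v})_1.
\]
The right side is exactly normal. Its mean has norm $\sqrt{n}\,\|\m{L}^k\|/c_n$, and its covariance matrix is
\[
\m{V}_n=\sigma^2(\m{I}_{p_1}-\m{M}_1^k)\m{G}_1^{-1}(\m{I}_{p_1}-\m{M}_1^k).
\]
If normal laws converge to a normal law, then their means and covariance matrices converge to those of the limit. So the limit in Theorem \ref{th:main}(ii) forces $\sqrt{n}\,\|\m{L}^k\|/c_n\to0$ and $\sigma^2\m{G}_1^{-1}-\m{V}_n\to\m{0}$. An eigenvector of $\m{G}_1$ for $\mu_n$ is an eigenvector of the last matrix, with eigenvalue $\sigma^2\{1-(1-\eta_n^k)^2\}/\mu_n\geqslant\sigma^2\eta_n^k$. Hence $\eta_n^k\to0$, and Proposition \ref{prop} gives $\|\m{L}^k\|\leqslant\eta_n^{k/2}\to0$. The two limits together are \eqref{newk}. \hfill$\square$

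\vspace{8mm}
\begin{center}{\large REFERENCES}\end{center}

\begin{description}

\item{}
Bredies, K. and Lorenz, D. A. (2008), ``Linear Convergence of Iterative Soft-Thresholding,'' \textit{Journal of Fourier Analysis and Applications}, 14, 813--837.

\item{}
Fan, J. and Li, R. (2001), ``Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties,'' \textit{Journal of the American Statistical Association}, 96, 1348--1360.

\item{}
Fan, J., Xue, L. and Zou, H. (2014), ``Strong Oracle Optimality of Folded Concave Penalized Estimation,'' \textit{The Annals of Statistics}, 42, 819--849.

\item{}
Kim, Y., Choi, H. and Oh, H.-S. (2008), ``Smoothly Clipped Absolute Deviation on High Dimensions,'' \textit{Journal of the American Statistical Association}, 103, 1665--1673.

\item{}
Liang, J., Fadili, J. and Peyr\'e, G. (2014), ``Local Linear Convergence of Forward--Backward under Partial Smoothness,'' arXiv:1407.5611.

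\item{}
Ma, Z. (2013), ``Sparse Principal Component Analysis and Iterative Thresholding,'' \textit{The Annals of Statistics}, 41, 772--801.

\item{}
She, Y. (2009), ``Thresholding-based Iterative Selection Procedures for Model Selection and Shrinkage,'' \textit{Electronic Journal of Statistics}, 3, 384--415.

\item{}
Wang, Z., Liu, H. and Zhang, T. (2014), ``Optimal Computational and Statistical Rates of Convergence for Sparse Nonconvex Learning Problems,'' \textit{The Annals of Statistics}, 42, 2164--2201.

\item{}
Xiong, S., Dai, B. and Qian, P. Z. G. (2011), ``OEM for Least Squares Problems,'' arXiv:1108.0185. Numbering follows version 2 (2013).

\item{}
Zhang, C.-H. (2010), ``Nearly Unbiased Variable Selection under Minimax Concave Penalty,'' \textit{The Annals of Statistics}, 38, 894--942.

\item{}
Zou, H. and Li, R. (2008), ``One-step Sparse Estimates in Nonconcave Penalized Likelihood Models,'' \textit{The Annals of Statistics}, 36, 1509--1533.

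\end{description}

\end{document}
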